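\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\wh}{\widehat}
\newcommand{\er}{Erd\H{o}s--R\'enyi }
\allowdisplaybreaks

\title{Estimating the size of a hidden network:\\ optimal error rates for scale-up estimation under heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network scale-up method estimates the size $N$ of a hidden set from the degrees of $n$ sampled members and the ties among them. Cheng, Eck and Crawford showed that on an \er graph its error stays bounded when $n$ and $N$ grow in proportion. We show that this fails for every graphon with unequal expected degrees, and determine what can be achieved instead. For a graphon with operator $T$, density parameter $\rho$ and comparable degrees, a new weighted estimator has mean squared error of order at most
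\[
R=\frac{N(N-n)}{n}\,\big\langle 1,(I+n\rho T^2)^{-1}1\big\rangle .
\]
It needs no tuning, labels, smoothness or rank assumptions. We prove a matching lower bound at each individual graphon over a wide range of densities and sampling fractions, and a studentized central limit theorem. On dense graphs with proportional sampling, bounded error is restored whenever $Th=1$ has a square-integrable solution. For dense block models this condition is also necessary.
\end{abstract}

\section{Introduction}

Many populations of interest in public health cannot be listed, but their members can report how many other members they know. The network scale-up method turns such reports into an estimate of population size \cite{killworth,laga}. Its usual justification assumes that all pairs of people are equally likely to be connected. Real networks have communities, geography and unequal degrees, so it matters how much of the method's accuracy survives without that assumption.

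Cheng, Eck and Crawford \cite{cec} compared estimators of hidden set size under an ``outfill'' regime, in which $n/N\to\gamma\in(0,1)$. Their limit theorem for the scale-up estimator (Theorem 4.3, with its companion Theorem 4.2) concerns an \er graph with fixed edge probability. It states that the estimator is asymptotically normal with bias $(1-\gamma)/\gamma$ and variance $O(1)$. This is far better than the variance of order $N$ that they report for two-sample capture-recapture. The theorem covers one graph model and one estimator.

The closest work on heterogeneous graphs is by Chen, Karbasi and Crawford \cite{ckc}. For block models with observed block labels, they proved that the scale-up estimator is biased, proposed a Bayesian alternative, gave conditions for finite posterior moments, and assessed accuracy by simulation. For surveys that record only degrees, D\'iaz-Aranda et al.\ \cite{diaz} proved relative error bounds on random graphs and a lower bound on adversarial graphs. Other work treats sample size \cite{josephs} and systematic differences between hidden and general populations \cite{feehan}. We know of no earlier optimal error rate for the heterogeneous problem, and of no estimator shown to have bounded error when expected degrees are unequal.

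In this paper we give both. We first show that unequal degrees inflate the variance of the usual estimator to order $N$. We then construct a weighted estimator, bound its bias and mean squared error (MSE) in finite samples, and give confidence intervals. Next we show that no estimator has a better rate. Theorems \ref{thm:upper} and \ref{thm:lower} together are the main result. We close with sampling from the general population and a discussion of the cases that remain open. Proofs are in the appendices.

\section{Setting and notation}

\subsection{Hidden networks}

Let $U$ be a hidden set of size $N$. We use the graphon model with a density parameter \cite{bickel}. Each $i\in U$ has an unobserved type $\xi_i$, drawn independently from a probability space $(\Omega,\Pi)$. Given the types, the edge indicators $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(\rho w(\xi_i,\xi_j))$ variables. The kernel $w:\Omega^2\to[0,1]$ is symmetric and measurable. Write
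\[
Th(u)=\int w(u,u')h(u')\,\Pi(du'),\qquad d=T1 ,
\]
so that a unit of type $u$ has expected degree $(N-1)\rho\, d(u)$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2(\Pi)$, and $|\cdot|$ for the Euclidean norm.

\begin{definition}[Comparable degrees]
For $\kappa\in(0,1)$, the class $\mathcal W_\kappa$ consists of the models $\M=(\Pi,w,\rho)$ with $d\ge\kappa$ and $0<\rho\le1-\kappa$.
\end{definition}

The \er model is the case $w\equiv1$. A block model is the case of finite $\Omega$, with every point having positive mass.

A uniform sample $s\subseteq U$ of size $n$ is drawn independently of the graph, and $m=N-n$ units remain unsampled. As in \cite{cec}, we observe the subgraph induced on $s$ and the degrees $d_i^U=\sum_{j\in U}A_{ij}$, $i\in s$. With $d_i^s=\sum_{j\in s}A_{ij}$, the \emph{pendant degree} of $i$ is $y_i=d_i^U-d_i^s$. The model $\M$ is unknown.

Throughout we assume $\M\in\mathcal W_\kappa$, $n\ge3$ and $n\rho\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

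\subsection{Asymptotic regimes}

\begin{definition}[Outfill regime]
Under outfill, $n,N\to\infty$ with $n/N\to\gamma\in(0,1)$ and $n\rho\to\infty$, while $\kappa$, $\Pi$ and $w$ are fixed. The regime is \emph{dense} if $\rho$ is also fixed.
\end{definition}

The setting of \cite[Theorem 4.3]{cec} is dense outfill with $w\equiv1$. Our two main bounds are non-asymptotic, so they also apply when $n/N\to0$ or when the kernel changes with $N$.

\subsection{The error rate}

Our results are expressed through
\begin{equation}\label{eq:r}
r=\min_{h\in L^2(\Pi)}\Big\{\|1-Th\|^2+\frac{\|h\|^2}{n\rho}\Big\}=\big\langle1,(I+n\rho T^2)^{-1}1\big\rangle,
\qquad R=\Big(m+\frac{m^2}{n}\Big)r .
\end{equation}
The two expressions for $r$ agree by the spectral theorem. Since $T$ has norm at most one,
\begin{equation}\label{eq:rbounds}
1/(2n\rho)\le r\le1 .
\end{equation}
To interpret $r$, give weight $h(u)$ to sampled units of type $u$. The first term in the minimum measures how far the weighted sample is from seeing every type equally. The second measures the edge noise that those weights introduce.

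\section{Sampling from the hidden population}

\subsection{The unweighted estimator}

The estimator studied in \cite{cec,ckc} is $\wh N_{NS}=n\sum_{i\in s}d_i^U/\sum_{i\in s}d_i^s$. Its bounded error depends on all types having the same expected degree.

\begin{theorem}\label{thm:classical}
Under outfill,
\[
\frac{\wh N_{NS}-N}{\sqrt N}\xrightarrow{L}\mathcal N\Big(0,\ \frac{1-\gamma}{\gamma}\,\frac{\Var d(\xi_1)}{\{\E d(\xi_1)\}^2}\Big).
\]
\end{theorem}

\subsection{A weighted estimator}

Split $s$, without looking at the data, into parts $s_1,s_2,s_3$ of sizes $n_1=n_2=\lfloor n/3\rfloor$ and $n_3=n-2n_1$. For $j\notin s_1$ let
\[
x_j=(A_{ij})_{i\in s_1},\qquad z_j=\sum_{i\in s_1}A_{ij}.
\]
For any weight vector $v$ we have $\sum_{i\in s_1}v_iy_i=\sum_{j\notin s}v^\top x_j$. If $v^\top x_j$ is close to one for a typical $j$, this observable sum counts the unsampled units. We learn such weights from $s_2$. Number its units $1,\dots,n_1$, and set
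\begin{equation}\label{eq:update}
v^{(1)}=0,\qquad v^{(j+1)}=v^{(j)}+\frac{1-x_j^\top v^{(j)}}{1+z_j}\,x_j,\qquad \bar v=\frac1{n_1}\sum_{j=1}^{n_1}v^{(j)} .
\end{equation}
We then shift the weights so that they count $s_3$ exactly:
\begin{equation}\label{eq:est}
\wh b=\frac{\sum_{j\in s_3}(1-\bar v^\top x_j)}{\sum_{j\in s_3}z_j},\qquad
\wh v_i=\bar v_i+\wh b,\qquad \wh N_W=n+\sum_{i\in s_1}\wh v_iy_i .
\end{equation}
We take $\wh b=0$ if its denominator vanishes. The estimator requires $O(n^2)$ operations.

Two familiar ideas enter here. The use of auxiliary variables with known totals comes from calibration in survey sampling \cite{deville}. The update \eqref{eq:update} is a normalized least-mean-squares rule, and we analyze it with the potential argument of online regression \cite{cesa}.

\begin{theorem}\label{thm:upper}
For every $\M\in\mathcal W_\kappa$ and all $N\ge n\ge3$ with $n\rho\ge1$,
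\[
\E(\wh N_W-N)^2\le CR,\qquad |\E\wh N_W-N|\le C\,\frac mn\sqrt r .
\]
In particular, suppose that $Th=1$ for some $h\in L^2(\Pi)$. Then under dense outfill $\wh N_W$ has MSE $O(1)$ and bias $O(N^{-1/2})$.
\end{theorem}

For interval estimation, put $\wh m=\wh N_W-n$ and
\[
\wh S^{\,2}=\Big(\wh m+\frac{\wh m^2}{n_3}\Big)\frac1{n_3}\sum_{j\in s_3}(1-\wh v^\top x_j)^2 .
\]
Call $w$ \emph{block approximable} if, for every $\epsilon>0$, there is a finite measurable partition of $\Omega$ such that each function $w(u,\cdot)$ varies by at most $\epsilon$ on each cell. Block models and continuous kernels on compact metric spaces have this property.

\begin{theorem}\label{thm:clt}
Let $\kappa$ be fixed, $n\rho\to\infty$ and $n=O(m)$. Suppose either that $\rho\to0$, or that $(\Pi,w)$ is fixed and $w$ is block approximable. Then $(\wh N_W-N)/\wh S\xrightarrow{L}\mathcal N(0,1)$ and $\wh S^{\,2}=O_P(R)$.
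\end{theorem}

\subsection{Lower bounds}

Let $\P_{\M,N}$ be the law of the observations, with $n$ held fixed. Call $(\M,N)$ and $(\M',N+\delta)$ \emph{confusable} if their laws are within total variation distance $1/2$. By Le Cam's two-point argument \cite[Chapter 2]{tsybakov}, every estimator then errs by at least $\delta/2$ with probability at least $1/4$ under one of the two. Its MSE there is at least $\delta^2/16$.

\begin{theorem}\label{thm:lower}
There is $K=K(\kappa)$ such that the following holds for every $\M\in\mathcal W_\kappa$, whenever $n\ge3$, $n\rho\ge1$ and
\begin{equation}\label{eq:cond}
m\ge K\max\{n\rho\log n,\ (\log n)^2/\rho\}.
\end{equation}
\begin{enumerate}
\item[(a)] There is an integer $\delta\ge c\sqrt{mr}$ such that $(\M,N)$ and $(\M,N+\delta)$ are confusable.
\item[(b)] There are an integer $\delta\ge c\sqrt R$ and a model $\M'\in\mathcal W_{\kappa/2}$ on the same type space such that $(\M,N)$ and $(\M',N+\delta)$ are confusable. The edge probabilities of the two models differ by at most $\rho/\sqrt n$, their type distributions satisfy $\chi^2(\Pi',\Pi)\le1/n$, and the rate \eqref{eq:r} at $(\M',N+\delta)$ is at most $CR$.
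\end{enumerate}
\end{theorem}

Thus $R$ is the local minimax rate at each model, with no logarithmic gap, and $\wh N_W$ attains it at all of them. Under outfill, \eqref{eq:cond} holds when $(\log N)^2/N\ll\rho\ll1/\log N$. In that case $mr\asymp R$, so part (a) shows that even knowing $\M$ would not improve the rate. For fixed $\rho$, condition \eqref{eq:cond} holds when $n\ll N/\log N$.

Dense outfill is not covered by \eqref{eq:cond}, and we treat it separately.

\begin{theorem}\label{thm:dense}
Under dense outfill there is $c>0$, depending on $\M$ and $\gamma$, such that the following hold for all large $N$.
\begin{enumerate}
\item[(a)] The total variation distance between $\P_{\M,N}$ and $\P_{\M,N+1}$ is at most $1-c$. Hence no estimator has error tending to zero in probability under both.
\item[(b)] If $\M$ is a block model and $Th=1$ has no solution, then $(\M,N)$ and $(\M,N+\delta)$ are confusable for some $\delta\ge c\sqrt N$.
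\end{enumerate}
\end{theorem}

Part (a) extends the inconsistency proved in \cite{cec} to every estimator and every model in $\mathcal W_\kappa$. Together with Theorem \ref{thm:upper}, the two parts settle dense block models. The optimal MSE has order $1$ if the all-ones vector lies in the column space of the block matrix, and order $N$ otherwise.

\subsection{Examples}

By the spectral theorem and monotone convergence, as $n\rho\to\infty$,
\[
n\rho\, r\uparrow\inf\{\|h\|^2:Th=1\},\qquad r\downarrow\|\text{projection of $1$ on }\ker T\|^2 ,
\]
where $\inf\emptyset=\infty$. Under outfill there are therefore three cases. If $Th=1$ is solvable, then $R\asymp1/\rho$. This includes every block model with an invertible matrix. If $1$ is not orthogonal to $\ker T$, then $R\asymp N$. This includes $w(u,u')=\phi(u)\phi(u')$ with $\phi$ not almost surely constant. In the remaining case $1/\rho\ll R\ll N$.

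A spatial model illustrates the last case. Take $\Pi$ uniform on $[-\frac12,\frac12]$ and $w(u,u')=e^{-|u-u'|}$. The even eigenfunctions are $\cos(\omega_ku)$, where $\omega_k\tan(\omega_k/2)=1$ and $\omega_k\asymp k$. Their eigenvalues are $2/(1+\omega_k^2)$, and $|\langle1,\cos(\omega_k\cdot)\rangle|=2\omega_k^{-1}(1+\omega_k^2)^{-1/2}$. The odd eigenfunctions are orthogonal to $1$. Hence $r\asymp\sum_{k\ge1}(k^4+n\rho)^{-1}\asymp(n\rho)^{-3/4}$.

\section{Sampling from the general population}

Now let the graph be generated on a total population $V$ of known size $M$. Let $U\subset V$ have size $N$ and be chosen independently of the types and edges, and sample $s$ uniformly from $V\setminus U$. We observe $d_i^U$ and $d_i^V$ for $i\in s$, as in \cite[Theorem 4.2]{cec}. We also observe the ties within $s$, which that theorem does not require.

\begin{corollary}\label{cor:general}
Suppose $n$, $N$ and $M-N-n$ are all of order $M\to\infty$. Then $\sum_{i\in s_1}\wh v_id_i^U$ estimates $N$ with MSE $O(Nr)$. If $(\log M)^2/M\ll\rho\ll1/\log M$, then the sizes $N$ and $N+\delta$ are confusable under the same model for some $\delta\asymp\sqrt{Nr}$.
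\end{corollary}

\section{Discussion}

The accuracy of scale-up estimation depends on whether the sample can be weighted to see all types equally. Equal degrees are one way for this to happen, and they are what the unweighted estimator needs. Learning the weights from the induced subgraph gives the same order of accuracy on a much larger class of networks. Table \ref{tab} collects the examples.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Model & $\wh N_{NS}$ & Rate $R$ attained by $\wh N_W$\\
\midrule
\er & $1/\rho$ & $1/\rho$\\
Invertible block matrix, unequal degrees & $N$ & $1/\rho$\\
$w=e^{-|u-u'|}$ & $N$ & $N^{1/4}\rho^{-3/4}$\\
Rank one, unequal degrees & $N$ & $N$\\
\bottomrule
\end{tabular}
\caption{Order of the squared error under outfill. The last column is optimal under \eqref{eq:cond}. For fixed $\rho$ it is optimal for all block models and whenever $Th=1$ is solvable.}
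\label{tab}
\end{table}

Some questions remain. Outside \eqref{eq:cond}, our only lower bounds are those of Theorem \ref{thm:dense}. For example, under dense outfill the rate $N^{1/4}$ in the spatial model is proved only as an upper bound. We have not optimized constants, and sample splitting can leave $\wh N_W$ behind $\wh N_{NS}$ by a constant factor on \er graphs. Finally, we assume uniform sampling, accurate reports and comparable degrees, so networks with heavy-tailed degrees are not covered.

\appendix

\section{Smoothing of pendant degrees}

The lower bounds compare sums of $m$ and $m+\delta$ independent vectors in $\{0,1\}^n$. Closeness of successive convolution powers is a classical subject; see \cite{zaitsev}. Here we need total variation bounds in a dimension comparable to the number of summands. We use Le Cam's operator method \cite{lecam}, extraction of a Bernoulli part \cite{mcdonald}, and Hoeffding's projection \cite{hoeffding}. The main new step is the iteration in Lemma \ref{lem:key}.

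Identify the law of a random vector $X\in\mathbb Z^n$ with the operator $G\mapsto\E G(\cdot+X)$ on bounded functions. Products are convolutions, so all operators below commute. The operator norm $\|\cdot\|_1$ of a difference of two laws is twice their total variation distance. Let $\nabla_i$ be the forward difference in coordinate $i$, and write $\|\nabla G\|_\infty=\sup_y|\nabla G(y)|$. Define
\[
D_a=\sum_ia_i\nabla_i,\qquad P_p=\prod_i(I+p_i\nabla_i),\qquad \Delta_p=P_p-I-D_p .
\]
Thus $P_p$ is a product of Bernoulli laws, and $e^{D_a}$ is a product of Poisson laws when $a\ge0$. With $\partial_i=\partial/\partial p_i$,
\begin{equation}\label{eq:partial}
\partial_iP_p=\nabla_iP_p-p_i(\partial_iP_p)\nabla_i .
\end{equation}
Let $B_\ell$ be the law of $n$ independent Binomial$(\ell,1/2)$ variables. Let $\mathcal P=[0,\min(2\rho,1-\kappa/2)]^n$.

\begin{lemma}[Binomial smoothing]\label{lem:smooth}
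Suppose $\ell\ge2\log_2n$ and $n\rho^2\le K_0\ell$, and put $\nu=B_\ell P_{(\rho,\dots,\rho)}$. For $p,p'\in\mathcal P$, $a\in\mathbb R^n$ and bounded $G$, the following hold with constants depending on $\kappa$ and $K_0$.
\begin{enumerate}
\item[(i)] $\|D_aB_\ell\|_1\le C|a|/\sqrt\ell$ and $\|(P_p-I)B_\ell\|_1\le C\rho\sqrt{n/\ell}$.
\item[(ii)] $\|\sum_ia_i(\partial_iP_p)\nabla_iB_\ell G\|_\infty\le C|a|\,\|\nabla G\|_\infty/\sqrt\ell$.
\item[(iii)] Pointwise on $\mathbb Z^n$,
\[
|(\Delta_p-\Delta_{p'})B_\ell G|\le C\rho\sqrt{n/\ell}\,\Big[\big\{\nu\big((D_{p-p'}G)^2\big)\big\}^{1/2}+\frac{|p-p'|}{\sqrt n}\|\nabla G\|_\infty\Big].
\]
\item[(iv)] For large $n$, the total variation distance between $B_\ell$ and $B_\ell P_p$ is at most $1-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be the Binomial$(\ell,1/2)$ mass function. Each coordinate of $\nu$ has mass function $\nu_1(y)=(1-\rho)q(y)+\rho q(y-1)$. The function $\psi(y)=\{q(y-1)-q(y)\}/\nu_1(y)$ has mean zero under $\nu_1$. Its variance $J$ satisfies
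\[
J\le\frac1\kappa\sum_{y=0}^\ell q(y)\Big(\frac{2y-\ell-1}{\ell-y+1}\Big)^2+\frac{2^{-\ell}}{\rho}\le\frac C\ell .
\]
For the last step, split the sum at $3\ell/4$, bound the upper tail probability by $e^{-\ell/8}$, and use $1/\rho\le n\le2^{\ell/2}$.

The density of $B_\ell P_p$ with respect to $\nu$ is $\Psi_p(y)=\prod_i\{1+(p_i-\rho)\psi(y_i)\}$. Put $t_0=n\rho^2J\le C$. Since $|p_i-\rho|\le\rho$, expanding the squares and using independence gives
\begin{equation}\label{eq:dens}
\|\Psi_p-1\|_{L^2(\nu)}^2\le e^{t_0}-1\le\frac{Cn\rho^2}{\ell},\qquad
\Big\|\sum_ia_i\partial_i\Psi_p\Big\|_{L^2(\nu)}^2\le e^{t_0}(1+t_0)J|a|^2 .
\end{equation}
In the second bound the diagonal terms contribute at most $e^{t_0}J|a|^2$, and the others at most $e^{t_0}J^2(\rho\sum_i|a_i|)^2$.

Part (i) follows because $P_0=I$ and $\partial_iP_p=\nabla_i$ at $p=0$. By Cauchy--Schwarz, the function in (ii) is bounded at $y$ by
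\[
\sum_i|a_i|\,\|\partial_i\Psi_p\|_{L^2(\nu)}\|\nabla_iG(y+\cdot)\|_{L^2(\nu)}\le C\sqrt J\,|a|\,\|\nabla G\|_\infty .
\]
For (iii), put $a=p-p'$ and $p^t=p'+ta$. By \eqref{eq:partial},
\[
\Delta_p-\Delta_{p'}=\int_0^1\Big\{(P_{p^t}-I)D_a-\sum_ia_ip_i^t(\partial_iP_{p^t})\nabla_i\Big\}dt .
\]
Applied to $B_\ell G$ at $y$, the first term is $\int(\Psi_{p^t}-\Psi_0)\,D_aG(y+\cdot)\,d\nu$. Bound it by \eqref{eq:dens} and Cauchy--Schwarz, and bound the second term by (ii).

For (iv), the inequality $|\sqrt{1+t}-1|\le|t|$ shows that the Hellinger affinity in each coordinate is at least $1-2\rho^2J\ge1-C/n$. The affinity of the products is therefore bounded below. One minus the total variation distance is at least half the squared affinity.
\end{proof}

\begin{lemma}[Extraction of a binomial factor]\label{lem:extract}
Let $Q$ be a convolution of mixtures of the laws $P_p$, $p\in\mathcal P$. Suppose each coordinate of $Q$ has mean at least $\bar\mu$. If $\ell\le\kappa\bar\mu/2$, there is a law $Q'$ with $\|Q-B_\ell Q'\|_1\le2ne^{-\kappa\bar\mu/8}$.
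\end{lemma}

\begin{proof}
Generate each Bernoulli$(p_i)$ variable as follows. With probability $\kappa p_i$ use a fair coin. Otherwise use a coin with success probability $(p_i-\kappa p_i/2)/(1-\kappa p_i)\in[0,1]$. In each coordinate, the number of fair coins is a sum of independent indicators with mean at least $\kappa\bar\mu$. By Chernoff's bound, every coordinate has at least $\ell$ fair coins except with probability $ne^{-\kappa\bar\mu/8}$. Given this event, the outcomes of the first $\ell$ fair coins in each coordinate are independent of everything else, and their totals have law $B_\ell$.
\end{proof}

From now on put $k=\lfloor(m-1)/4\rfloor$, $L=\lfloor\kappa^2k\rho/8\rfloor$ and $\eta=2ne^{-\kappa^2k\rho/16}$.

\begin{lemma}[Smoothing by the unobserved types]\label{lem:key}
Assume \eqref{eq:cond} with $K$ large. Let $P=\int P_{p(u)}\,\Pi(du)$, where $\Pi$ is any probability measure, $p(u)\in\mathcal P$, and each coordinate of $\mu=\int p\,d\Pi$ is at least $\kappa\rho/2$. For every $F$ with $|F|\le1$ there is a bounded $G$ such that $\|P^{2k}F-B_LG\|_\infty\le\eta$ and
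\begin{equation}\label{eq:smooth}
\|\nabla G\|_\infty\le\frac C{\sqrt{m\rho}},\qquad \sup_y\ \sd_{u\sim\Pi}\{D_{p(u)}G(y)\}\le\frac C{\sqrt m}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:extract} gives $\|P^k-B_{2L}Q'\|_1\le\eta$. Take $G=B_LP^kQ'F$, which has the required approximation property.

Put $j_0=\lceil\log_2n\rceil$ and $\ell=\lfloor L/(2j_0)\rfloor$. By \eqref{eq:cond}, $\ell\ge2\log_2n$ and $n\rho^2/\ell\le C/K$, so Lemma \ref{lem:smooth} applies with $K_0=1$. For $0\le j\le j_0$ define
\[
G_j=B_{L-(j_0-j)\ell}\,P^kQ'F,\qquad \beta_j=\sup_y\ \sd_u\{D_{p(u)}G_j(y)\}.
\]
Then $G_{j+1}=B_\ell G_j$ and $G_{j_0}=G$. The binomial index in each $G_j$ is at least $L/2$. Lemma \ref{lem:smooth}(i) therefore gives $\|\nabla G_j\|_\infty\le C/\sqrt{m\rho}$, and so $\beta_0\le C\sqrt{n/m}$.

Let $(u_i,X_i)$, $0\le i\le k$, be independent pairs with $u_i\sim\Pi$ and $X_i\mid u_i\sim P_{p(u_i)}$. For some $F_j$ with $|F_j|\le1$,
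\[
P_{p(u)}G_j(y)=\E\{F_j(y+X_0+\dots+X_k)\mid u_0=u\}.
\]
The centered conditional expectations of this variable given $u_0,\dots,u_k$ separately are projections on mutually orthogonal subspaces. By symmetry they have equal variances. Hence $\sd_u\{P_{p(u)}G_j(y)\}\le(k+1)^{-1/2}$.

Now $D_{p(u)}$ equals $P_{p(u)}-(\Delta_{p(u)}-\Delta_\mu)$ plus an operator that does not depend on $u$. Apply this to $G_{j+1}=B_\ell G_j$ and use Lemma \ref{lem:smooth}(iii). Since $\nu$ does not depend on $u$, Fubini's theorem gives
\[
\int\nu\big((D_{p(u)-\mu}G_j)^2\big)(y)\,\Pi(du)\le\beta_j^2 .
\]
Also $|p(u)-\mu|/\sqrt n\le2\rho$. For $K$ large we conclude that
\[
\beta_{j+1}\le\frac1{\sqrt{k+1}}+C\rho\sqrt{n/\ell}\,\Big(\beta_j+\frac C{\sqrt m}\Big)\le\frac{\beta_j}2+\frac C{\sqrt m}.
\]
Thus $\beta_{j_0}\le2^{-j_0}\beta_0+C/\sqrt m\le C/\sqrt m$.
\end{proof}

\section{Proof of theorems}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
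Let $\bar d=\E d(\xi_1)$. Let $Z_s$ and $Z_o$ be the averages of $d(\xi_i)-\bar d$ over $s$ and over $U\setminus s$. Hoeffding's decomposition gives
\[
\frac{\sum_{i\in s}y_i}{nm\rho}=\bar d+Z_s+Z_o+O_P\Big(\frac1{n\sqrt\rho}\Big),\qquad
\frac{\sum_{i\in s}d_i^s}{n(n-1)\rho}=\bar d+2Z_s+O_P\Big(\frac1{n\sqrt\rho}\Big).
\]
Each remainder is an average of order $n^2$ uncorrelated centered terms of variance $O(1/\rho)$. Since $\wh N_{NS}=n+n\sum y_i/\sum d_i^s$, we obtain
\[
\wh N_{NS}-N=m(Z_o-Z_s)/\bar d+O_P(\rho^{-1/2}).
\]
The remainder is $o_P(\sqrt N)$. The result follows from the central limit theorem and $m^2(1/m+1/n)/N=m/n\to(1-\gamma)/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Given the types in $s_1$, the vectors $x_j$, $j\notin s_1$, are independent and identically distributed. Let $x$ be a further copy, with type $u$ and coordinate sum $z$. Write $p_i(u)=\rho w(\xi_i,u)$ and
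\[
\mathcal L(v)=\E\{(1-v^\top x)^2\mid\xi_i,\ i\in s_1\}.
\]
We first show that $\E\mathcal L(\bar v)\le Cr$.

1) \emph{Removing the normalization.} Fix $v$, put $e=1-v^\top x$, and condition on all types. Setting coordinate $i$ of $x$ to one changes $e$ by at most $|v_i|$. Also $\kappa\sum_ip_iv_i^2\le\Var e\le\E e^2$. Therefore
\[
\E(e^2z)\le\sum_ip_i(2\E e^2+2v_i^2)\le(2n\rho+2/\kappa)\,\E e^2 .
\]
Average over $u$ and use $(\E e^2)^2\le\E\{e^2(1+z)\}\,\E\{e^2/(1+z)\}$. This gives
\begin{equation}\label{eq:unnorm}
\mathcal L(v)\le Cn\rho\ \E\Big\{\frac{(1-v^\top x)^2}{1+z}\,\Big|\,\xi_i,\ i\in s_1\Big\}.
\end{equation}

2) \emph{Ideal weights.} Let $h$ attain the minimum in \eqref{eq:r}. Put $v_i^*=h(\xi_i)/(n_1\rho)$ and $e^*=1-x^\top v^*$. Then $\E|v^*|^2=\|h\|^2/(n_1\rho^2)$.

Given $u$ alone, $z$ is binomial with mean $\lambda=n_1\rho\,d(u)\ge\kappa n\rho/5$. Hence $\E(1+z)^{-1}\le1/\lambda$. Writing $z-\lambda=(1+z)-(1+\lambda)$ then gives $\E\{(z-\lambda)^2/(1+z)\}\le1+1/\lambda$. Given $u$ and $x$, the types of the $z$ neighbors in $s_1$ are independent with density $w(\cdot,u)/d(u)$. So
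\[
\E(e^*\mid u,x)=1-Th(u)\,\frac z\lambda,\qquad \Var(e^*\mid u,x)\le\frac{z\|h\|^2}{\kappa(n_1\rho)^2}.
\]
Write the conditional mean as $\{1-Th(u)\}+Th(u)(1-z/\lambda)$ and use $|Th|\le\|h\|$. We obtain
\begin{equation}\label{eq:oracle}
\E\frac{e^{*2}}{1+z}\le\frac{C\|1-Th\|^2}{n\rho}+\frac{C\|h\|^2}{(n\rho)^2}=\frac{Cr}{n\rho}.
\end{equation}

3) \emph{Learned weights.} For $j\in s_2$ put $e^{(j)}=1-x_j^\top v^{(j)}$ and $e_j^*=1-x_j^\top v^*$. Since $|x_j|^2=z_j$, the update \eqref{eq:update} gives
\begin{equation}\label{eq:potential}
|v^{(j+1)}-v^*|^2-|v^{(j)}-v^*|^2\le\frac{2e^{(j)}e_j^*-(e^{(j)})^2}{1+z_j}\le\frac{2e_j^{*2}-(e^{(j)})^2/2}{1+z_j}.
\end{equation}
Sum over $j$. Given the types in $s_1$, the vector $v^{(j)}$ is independent of $x_j$. By convexity of $\mathcal L$, \eqref{eq:unnorm} and \eqref{eq:oracle},
\[
\E\mathcal L(\bar v)\le\frac{Cn\rho}{n_1}\sum_{j=1}^{n_1}\E\frac{(e^{(j)})^2}{1+z_j}\le Cn\rho\Big\{\frac{2\E|v^*|^2}{n_1}+4\E\frac{e^{*2}}{1+z}\Big\}\le Cr .
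\]
Inequality \eqref{eq:potential} holds for any vector in place of $v^*$. Taking the zero vector gives $|\bar v|^2\le2n_1$, so $|1-\bar v^\top x|\le n$ always.

4) \emph{The estimation error.} Let $\E_*$ denote expectation given the types in $s_1$ and the vectors $x_j$, $j\in s_2$. Put $\zeta=\E_*z$. Then $\kappa n_1\rho\le\zeta\le n_1\rho$ and $\E_*z^2\le C\zeta^2$. Define
\[
b=\E_*(1-\bar v^\top x)/\zeta,\qquad \tilde e_j=1-\bar v^\top x_j-bz_j\quad(j\notin s_1\cup s_2).
\]
The $\tilde e_j$ are conditionally independent and identically distributed, with mean zero and variance $\sigma^2\le C\mathcal L(\bar v)$. Thus $\E\sigma^2\le Cr$. Let $\bar e$ and $\bar z$ be the averages of $\tilde e_j$ and $z_j$ over $s_3$. By \eqref{eq:est},
\begin{equation}\label{eq:error}
\wh N_W-N=-\sum_{j\notin s}\tilde e_j+(\wh b-b)\sum_{j\notin s}z_j,\qquad \wh b-b=\bar e/\bar z\ \text{ when }\bar z>0 .
\end{equation}
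Let $\mathcal E=\{\bar z\ge\zeta/2\}$. The lower-tail inequality for sums of nonnegative variables bounds the conditional probability of $\mathcal E^c$ by $\exp\{-n_3\zeta^2/(8\E_*z^2)\}\le e^{-cn}$. The vectors in $s_3$ and in $U\setminus s$ are conditionally independent, so
\[
\E_*\{(\wh N_W-N)^21_{\mathcal E}\}\le2m\sigma^2+\frac{8\sigma^2}{n_3\zeta^2}\,m^2\E_*z^2\le C\Big(m+\frac{m^2}n\Big)\sigma^2 .
\]
We always have $|\wh b|\le n^2$, hence $|\wh N_W-N|\le2mn^3$. The contribution of $\mathcal E^c$ is thus at most $4m^2n^6e^{-cn}$, which is at most $CR$ by \eqref{eq:rbounds}. This proves the MSE bound.

For the bias, \eqref{eq:error} gives $\E_*(\wh N_W-N)=m\,\E_*\{\zeta(\wh b-b)-\bar e\}$. On $\mathcal E$ the expression in braces equals $\bar e(\zeta-\bar z)/\bar z$, and by Cauchy--Schwarz it contributes at most $C\sigma/n$. On $\mathcal E^c$ it is at most $Cn^3$ in absolute value. The bias is therefore at most $Cm(\sqrt r/n+n^3e^{-cn})\le Cm\sqrt r/n$.

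Finally, $Th=1$ implies $r\le\|h\|^2/(n\rho)$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Keep the preceding notation. Put $v_i=\bar v_i+b$ and $\mu=\E_*x$. Then $v^\top\mu=1$, so $v\ne0$, and
\[
-\tilde e=v^\top\{p(u)-\mu\}+v^\top\{x-p(u)\}.
\]
The two terms are orthogonal, and the second has variance at least $\kappa^2\rho|v|^2$. Hence $0<\rho|v|^2\le C\sigma^2$. The fourth moment of the second term is at most $(3\rho^2+\rho)|v|^4\le C\sigma^4/\rho=o(n)\sigma^4$.

The first term is bounded by $\rho\sqrt n|v|\le C\sqrt{n\rho}\,\sigma$, which is $o(\sqrt n)\sigma$ if $\rho\to0$. In the block approximable case, it varies by at most $\epsilon\rho\sqrt n|v|$ on each cell. Its average on a cell of mass $\pi>0$ is at most $\sigma/\sqrt\pi$ in absolute value. Its essential supremum is thus at most $(C_\epsilon+C\epsilon\sqrt n)\sigma$ for every $\epsilon$, which is again $o(\sqrt n)\sigma$. Its second moment is at most $\sigma^2$. In both cases, therefore,
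\begin{equation}\label{eq:kurt}
\E_*\tilde e^4/\sigma^4=o(n),
\end{equation}
uniformly in the conditioning variables.

By Chebyshev's inequality, the averages of $z_j/\zeta$ over $s_3$ and over $U\setminus s$ tend to one in probability. So \eqref{eq:error} becomes
\[
\wh N_W-N=-\sum_{j\notin s}\tilde e_j+\{1+o_P(1)\}\,m\bar e .
\]
Since $n=O(m)$, \eqref{eq:kurt} verifies Lyapunov's condition. Hence $(\wh N_W-N)/\{\sigma(m+m^2/n_3)^{1/2}\}\xrightarrow{L}\mathcal N(0,1)$.

It remains to estimate the scale. We have $1-\wh v^\top x_j=\tilde e_j-(\wh b-b)z_j$, where $\wh b-b=O_P\{\sigma/(\zeta\sqrt n)\}$. With \eqref{eq:kurt} and $\E_*z^2\le C\zeta^2$, this shows that the mean squared residual on $s_3$ is $\sigma^2\{1+o_P(1)\}$. Theorem \ref{thm:upper} gives $\wh m/m\to1$ in probability. Slutsky's theorem and $\E\sigma^2\le Cr$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
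Revealing the sampled types $\xi_1,\dots,\xi_n$ can only increase total variation distances. Given these types, the pendant degrees are independent of the induced subgraph and have law $P^m$, where
\[
P=\int P_{p(u)}\,\Pi(du),\qquad p(u)=\big(\rho w(\xi_i,u)\big)_{i\le n},\qquad \mu=\int p\,d\Pi .
\]
Below we choose $c_1=c_1(\kappa)$ small and then $K$ large. Since $m\le n\cdot m\rho$, condition \eqref{eq:cond} makes $m\eta$ as small as we wish. With \eqref{eq:rbounds} it also gives $mr\ge K/2$.

1) \emph{A least favorable direction.} Let $f=r^{-1}(I+n\rho T^2)^{-1}1$. Then
\begin{equation}\label{eq:f}
\int f\,d\Pi=1,\qquad \|f\|^2+n\rho\|Tf\|^2=1/r .
\end{equation}
Take the version $f=1/r-n\rho T^2f$. Since $|T^2f|\le\|Tf\|$, \eqref{eq:rbounds} and \eqref{eq:f} give
\begin{equation}\label{eq:fsup}
\sup|f|\le C\sqrt{n\rho/r},\qquad \sup|Tf|\le r^{-1/2}.
\end{equation}
Define
\[
\Lambda=r^{-1/2}+\Big\{\rho\sum_{i\le n}Tf(\xi_i)^2\Big\}^{1/2},\qquad \theta=\sqrt{n\rho/m}\le1,\qquad \omega=\theta\Lambda/\sqrt m .
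\]
By \eqref{eq:f}, $\E\Lambda\le2r^{-1/2}$.

Let $G$ be any bounded function satisfying \eqref{eq:smooth}, and put $H=B_LG$. The vector $a=\int fp\,d\Pi$ has coordinates $\rho Tf(\xi_i)$, and $D_\mu=D_a-\int f(u)D_{p(u)-\mu}\,\Pi(du)$. The two bounds in \eqref{eq:smooth} control these two terms, so
\begin{equation}\label{eq:drift}
\|D_\mu G\|_\infty\le C\Lambda/\sqrt m .
\end{equation}
Apply Lemma \ref{lem:smooth}(iii) with $\ell=L$ to the pairs $(p(u),\mu)$ and $(\mu,0)$, noting that $\Delta_0=0$. This gives
\begin{equation}\label{eq:rem}
\sup_y\|(\Delta_{p(\cdot)}-\Delta_\mu)H(y)\|\le C\theta/\sqrt m,\qquad \|\Delta_\mu H\|_\infty\le C\omega .
\end{equation}
In particular $\bar\Delta=\int\Delta_{p(u)}\,\Pi(du)$ satisfies $\|\bar\Delta H\|_\infty\le C\omega$.

2) \emph{Proof of (a).} Since $P-I=D_\mu+\bar\Delta$, step 1 and Lemma \ref{lem:key} give $\|(P-I)P^{2k}\|_1\le C\Lambda/\sqrt m+2\eta$. Convolution with a law does not increase the norm. For every integer $\delta\ge1$ it follows that
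\begin{equation}\label{eq:known}
\E\|P^{m+\delta}-P^m\|_1\le C\delta/\sqrt{mr}+2\delta\eta .
\end{equation}
Taking $\delta=\lfloor c_1\sqrt{mr}\rfloor$ proves (a). If $m\le n$, then $R\le2mr$, so (b) holds with $\M'=\M$. Assume from now on that $m>n$, so that $R\le2m^2r/n$.

3) \emph{The alternative model.} Put $\delta=\lfloor c_1m\sqrt{r/n}\rfloor$ and $\varepsilon=\delta/m$. Then $\delta\ge c\sqrt R$. Define
\[
\alpha=\frac d{d+\varepsilon Tf},\qquad Z=\int\frac{1+\varepsilon f}\alpha\,d\Pi,\qquad g=\frac{1+\varepsilon f}{\alpha Z},
\]
and set
\[
d\Pi'=g\,d\Pi,\qquad w'(u,u')=\frac Z{1+\varepsilon}\,\alpha(u)\alpha(u')\,w(u,u').
\]
The alternative has type distribution $\Pi'$ and edge probabilities $\rho w'$. It is built so that
\begin{equation}\label{eq:match}
\int w'(u,u')\,\Pi'(du')=d(u)/(1+\varepsilon),
\end{equation}
which means that adding $\delta$ units leaves every expected pendant degree unchanged.

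By \eqref{eq:fsup}, $\varepsilon|f|\le Cc_1$ and $\varepsilon|Tf|\le c_1/\sqrt n$. Also $Z=1+\varepsilon+\varepsilon\int(1+\varepsilon f)(Tf/d)\,d\Pi$. For small $c_1$ these facts give $1/2\le g\le2$ and
\begin{equation}\label{eq:pert}
\|g-1\|\le\frac{C\varepsilon}{\sqrt r},\qquad |w'-w|(u,u')\le C\varepsilon\,w(u,u')\big\{|Tf(u)|+|Tf(u')|+\|Tf\|\big\}\le\frac\kappa{4\sqrt n}.
\end{equation}
With $\varsigma=1+\kappa/4$, the model $\M'=(\Pi',w'/\varsigma,\varsigma\rho)$ therefore lies in $\mathcal W_{\kappa/2}$ and is as close to $\M$ as claimed. Let $h$ attain \eqref{eq:r} for $\M$. Using $\varsigma h/g$ in the corresponding minimum for $\M'$ gives
\[
r'\le C\{\|1-Th\|^2+\|h\|^2/n+\|h\|^2/(n\rho)\}\le Cr .
\]
Since $\delta\le m$, the rate at $(\M',N+\delta)$ is at most $CR$.

Consider the joint law of the sampled types and the induced subgraph. Use the chain rule, and bound each Kullback--Leibler divergence by the $\chi^2$ divergence. By \eqref{eq:pert} and \eqref{eq:f}, the divergence between the two models is at most
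\begin{equation}\label{eq:kl}
n\|g-1\|^2+Cn^2\rho\,\varepsilon^2\|Tf\|^2\le Cn\varepsilon^2/r\le Cc_1^2 .
\end{equation}

4) \emph{Two exchanges.} Fix the sampled types again. Put $p'(u)=(\rho w'(\xi_i,u))_{i\le n}\in\mathcal P$. Let $P'$ and $\bar\Delta'$ be the $\Pi'$-averages of $P_{p'(u)}$ and $\Delta_{p'(u)}$. With $\tau=\varepsilon/(1+\varepsilon)$, \eqref{eq:match} gives $P'=I+(1-\tau)D_\mu+\bar\Delta'$. Let $S_t=e^{tD_\mu}$, so that $S_t=I+\int_0^tS_{t'}D_\mu\,dt'$. Then
\begin{align}
P-P'S_\tau&=\bar\Delta-\bar\Delta'-\int_0^\tau(P'S_t-I)D_\mu\,dt,\label{eq:move1}\\
P'-S_{1-\tau}&=\bar\Delta'-\int_0^{1-\tau}(S_t-I)D_\mu\,dt.\label{eq:move2}
\end{align}
We apply these operators to $H=B_LG$, with $G$ as in step 1. For $t\le1$, Lemma \ref{lem:smooth}(i) bounds both $\|(S_t-I)B_L\|_1$ and $\|(P'-I)B_L\|_1$ by $C\theta$. By \eqref{eq:drift}, each integrand applied to $H$ is at most $C\omega$. Next,
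\[
\bar\Delta-\bar\Delta'=\int(1-g)(\Delta_{p(u)}-\Delta_\mu)\,d\Pi+\int g\,(\Delta_{p(u)}-\Delta_{p'(u)})\,d\Pi .
\]
By \eqref{eq:rem} and \eqref{eq:pert}, the first integral contributes at most $C\varepsilon\omega$. By Lemma \ref{lem:smooth}(iii) and the gradient bound in \eqref{eq:smooth}, the second contributes at most $C\theta(m\rho)^{-1/2}\int|p-p'|\,d\Pi$. From \eqref{eq:pert} and \eqref{eq:f},
\[
\int|p-p'|\,d\Pi\le C\varepsilon\rho\Big[\Big\{\sum_iTf(\xi_i)^2\Big\}^{1/2}+\sqrt n\,\|Tf\|\Big]\le C\varepsilon\sqrt\rho\,\Lambda .
\]
Hence $\|(\bar\Delta-\bar\Delta')H\|_\infty\le C\varepsilon\omega$, and so $\|\bar\Delta'H\|_\infty\le C\omega$. Substituting in \eqref{eq:move1} and \eqref{eq:move2},
\begin{equation}\label{eq:moves}
\|(P-P'S_\tau)H\|_\infty\le C\varepsilon\omega,\qquad \|(P'-S_{1-\tau})H\|_\infty\le C\omega .
\end{equation}

5) \emph{Telescoping.} Lemma \ref{lem:key} applies to $P'$ as well as to $P$. The function $G$ that it supplies for $P'$ also satisfies \eqref{eq:smooth} for $(p,\Pi)$, with a larger constant. Indeed, $g\ge1/2$ and $|p(u)-p'(u)|\le\rho$ give
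\[
\sd_\Pi\{D_{p(u)}G(y)\}\le\sqrt2\,\sd_{\Pi'}\{D_{p'(u)}G(y)\}+\rho\|\nabla G\|_\infty\le C/\sqrt m .
\]
Thus, after convolution with any law having $P^{2k}$ or $(P')^{2k}$ as a factor, the two operators in \eqref{eq:moves} have norms at most $C\varepsilon\omega+2\eta$ and $C\omega+2\eta$.

Starting from $P^m$, replace the factors $P$ by $P'S_\tau$ one at a time. At each step the other $m-1$ factors include $P^{2k}$ or $(P')^{2k}$. Since $m\tau=\delta(1-\tau)$, we arrive at $(P')^mS_{1-\tau}^{\,\delta}$. Now replace the $\delta$ factors $S_{1-\tau}$ by $P'$ one at a time. As $m\varepsilon=\delta\le m$,
\[
\E\|P^m-(P')^{m+\delta}\|_1\le C\delta\,\E\omega+4m\eta\le C\varepsilon\sqrt{n\rho/r}+4m\eta\le Cc_1+4m\eta .
\]
Combine this with \eqref{eq:kl} and Pinsker's inequality. The total variation distance between the two experiments is at most $Cc_1+2m\eta\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
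Constants may now depend on $\M$ and $\gamma$. Reveal the sampled types and define $p(u)$ and $P$ as above. All bounds below are uniform in those types. Lemma \ref{lem:smooth} applies to any $\ell\asymp m$, with a suitable $K_0$.

(a) By Lemma \ref{lem:extract}, $P^m$ is within $o(1)$ of $B_\ell Q'$ for some $\ell\asymp m$. By convexity, the total variation distance between $P^m$ and $P^{m+1}$ is at most $o(1)+\frac12\sup_{p\in\mathcal P}\|B_\ell-B_\ell P_p\|_1$. Now apply Lemma \ref{lem:smooth}(iv).

(b) Regard $w$ as a symmetric matrix, and let $\pi$ be the vector of block probabilities. The all-ones vector is not in the column space of $w$, so there is a vector $v$ with $wv=0$ and $\sum_uv_u=1$. Fix a small $\epsilon>0$. A linear flow on a torus is almost periodic. Hence the set of $t>0$ for which $tv$ is within $\epsilon$ of an integer vector, coordinate by coordinate, has bounded gaps. Choose such a $t=\epsilon\sqrt m+O(1)$, and let $z$ be the integer vector. For large $m$,
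\[
\delta:=\sum_uz_u=\epsilon\sqrt m+O(1),\qquad \sum_u|z_u|\le C\epsilon\sqrt m,\qquad \Big|\sum_uz_up(u)\Big|\le C\epsilon\sqrt n ,
\]
where $C$ does not depend on $\epsilon$.

The unsampled block counts at sizes $N$ and $N+\delta$ are $Y\sim\text{Multinomial}(m,\pi)$ and $Y'\sim\text{Multinomial}(m+\delta,\pi)$. The vectors $Y+z$ and $Y'$ lie on the same lattice, and their means differ by $\epsilon\sqrt m(v-\pi)+O(1)$. By the multinomial local limit theorem, their total variation distance is at most $C\epsilon+o(1)$.

It remains to compare the pendant degrees given counts $Y$ and given counts $Y+z$. Write $z^\pm$ for the positive and negative parts of $z$. With probability tending to one, $Y_u-z_u^-\ge m\pi_u/2$ for all $u$. On this event the two laws are
\[
Q\prod_uP_{p(u)}^{z_u^-}\quad\text{and}\quad Q\prod_uP_{p(u)}^{z_u^+},\qquad\text{where } Q=\prod_uP_{p(u)}^{Y_u-z_u^-}.
\]
By Lemma \ref{lem:extract}, $Q$ is within $o(1)$ of $B_{2\ell}Q'$ for some $\ell\asymp m$. Differentiating $P_{tp}e^{(1-t)D_p}$ in $t$ and using \eqref{eq:partial},
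\[
P_p-e^{D_p}=-\int_0^1t\,e^{(1-t)D_p}\sum_ip_i^2\,(\partial_iP)_{tp}\nabla_i\,dt .
\]
Lemma \ref{lem:smooth}(i) and (ii) then give $\|(P_p-e^{D_p})B_{2\ell}\|_1\le C\sqrt n/\ell\le C/\sqrt m$. So all $\sum_u|z_u|$ extra Bernoulli factors can be replaced by Poisson factors at total cost $C\epsilon$. The resulting Poisson laws have mean vectors $a^\pm=\sum_uz_u^\pm p(u)$. Interpolating between them and using Lemma \ref{lem:smooth}(i),
\[
\|(e^{D_{a^+}}-e^{D_{a^-}})B_\ell\|_1\le C|a^+-a^-|/\sqrt\ell\le C\epsilon .
\]
The total distance is at most $C\epsilon+o(1)$. Taking $\epsilon$ small proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
For the upper bound, apply Theorem \ref{thm:upper} to the graph on $s\cup U$, which has $m=N$ unsampled units. For the lower bound, condition on the sampled types. The vectors $(d_i^U)$ and $(d_i^V-d_i^U-d_i^s)$ are then independent of each other and of the induced subgraph, with laws $P^N$ and $P^{M-N-n}$. Take $\delta=\lfloor c\sqrt{Nr}\rfloor$ with $c$ small. Apply \eqref{eq:known} with $m=N$ and with $m=M-N-n-\delta$, and add the two bounds.
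\end{proof}

\end{document}
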